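# Fixed Lengths Trap Recurrent Orthogonal Networks, and Random Lengths Free Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal transition matrices keep the gradients of a recurrent network from vanishing, but it has remained unclear whether training can move their eigenvalues to where a task needs them. In this work we show that, for networks with linear transitions, the answer depends on the distribution of sequence lengths. Take any scalar filter that an orthogonal network can represent, and train by gradient flow from a random orthogonal matrix, with a small learning rate on that matrix. If every sequence has length $T$, then with high probability no eigenvalue ever moves more than $O(1/T)$, and the loss never gets appreciably below chance. If the lengths are geometric with mean $T$, the flow from the same initial weights drives the loss to zero, at a width independent of $T$. For the adding problem we prove quantitative versions in which all weights may share one learning rate. Finally, the width needed to remove spurious local minima is $T$, up to a logarithm, at fixed length. With geometric lengths it is at most $3n+3$ for every $n$-unit target.

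## 1 Introduction

Recurrent neural networks (RNNs) carry information forward by repeatedly applying a transition matrix. Unless that matrix roughly preserves norms, gradients tend to vanish or explode (Bengio et al., 1994). A standard remedy is to initialize it at the identity (Le et al., 2015) or to constrain it to be orthogonal or unitary (Arjovsky et al., 2016; Wisdom et al., 2016). Such methods are usually tested on the copying and adding problems of Hochreiter and Schmidhuber (1997), with all sequences of one length $T$.

Henaff, Szlam and LeCun (2016) constructed explicit solutions to both problems using RNNs with linear transitions (LT-RNNs). Their copying solution is a clock with eigenvalues spread around the unit circle, while their adding solution has eigenvalue 1. In their experiments, random orthogonal initialization learned the first problem quickly and the second slowly or never. They suggested that optimization has difficulty passing between oscillatory and steady dynamics. This raises a basic question: can an orthogonal network learn its spectrum, or must the spectrum be right from the start?

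In this work we answer the question for scalar LT-RNNs whose transition matrix is kept orthogonal.

- **At fixed length the spectrum is not learned.** With high probability, every eigenvalue stays within $O(1/T)$ of its starting point for all time.
- **With geometric lengths it is learned.** For every orthogonal target the loss tends to zero with high probability, at a width that does not depend on $T$. The trained network also solves the fixed length task.
- **The landscapes differ in the same way.** At fixed length, spurious local minima survive up to width $cT/\log T$ for a one-unit target. With geometric lengths they disappear after over-parameterization by a constant factor.

Several other works study the training of linear RNNs. Hardt et al. (2018) prove global convergence for strictly stable targets under a condition on the poles. Li et al. (2021) show that long memory causes long plateaus. Bordelon et al. (2025) derive reduced dynamics for learning a leaky integrator, and Vastola and Rajan (2026) study learning under an exponentially weighted loss. None of these constrains the matrix to be orthogonal. Yu et al. (2024) show that frequency gradients in state space models are local, and observe that the frequencies barely move. We know of no earlier theorem proving either permanent trapping or global convergence when the spectrum of an orthogonal RNN has to be learned.

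The closest precedents are in signal processing. Least squares frequency estimation is known to have local minima at spacing of order $1/T$ (Rife and Boorstyn, 1974; Stoica et al., 1989). Hayes et al. (2023) avoid them empirically by letting poles leave the unit circle, which orthogonality forbids. For unconstrained poles, Åström and Söderström (1974) and Söderström and Stoica (1982) exclude spurious minima by degree counting, an idea we adapt in Section 3.3. The factors in our Lemma 5 are notch filters, whose error surfaces are studied by Pei and Tseng (1994).

## 2 Architectures

### 2.1 Orthogonal LT-RNN

Let $d$ be even, $V\in SO(d)$ and $u,w\in\mathbb R^d$. On a scalar sequence $x_1,\dots,x_N$ the network computes
$$h_0=0,\qquad h_t=Vh_{t-1}+ux_t,\qquad y=w^\top h_N=\sum_{t<N}g_tx_{N-t},$$
where $g_t=w^\top V^tu$ is its *response*. The desired output is $\sum_{t<N}f_tx_{N-t}$, for a real target $f$.

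The inputs are centered, uncorrelated, of unit variance and independent of $N$, and $\mathbb EN=T\ge2$. The mean squared error divided by $T$ is
$$L=\|f-g\|^2,\qquad\text{where}\quad \langle f,g\rangle=\sum_{t\ge0}p_tf_t\bar g_t,\quad p_t=\Pr(N>t)/T.$$
Chance level is $\|f\|^2$, the loss of the zero predictor.

We train all weights simultaneously by the *full flow*
$$\dot u=-\tfrac12\nabla_uL,\qquad \dot w=-\tfrac12\nabla_wL,\qquad \dot V=-\tfrac\eta2\operatorname{grad}_VL .$$
The last gradient is taken on $SO(d)$ in the Frobenius metric, and $\eta>0$ is a relative learning rate. Training time is denoted by $\tau$. We have
$$\dot L=-2\big(\|\dot u\|^2+\|\dot w\|^2+\eta^{-1}\|\dot V\|^2\big).\tag{1}$$
By Cauchy–Schwarz, $\|u\|^2+\|w\|^2=O(1+\tau)$, so the flow exists for all time.

The loss extends to unitary $V$ and complex $u,w$ through $g_t=w^*V^tu$. Complex conjugation is an isometry preserving $L$, so the real and complex gradients agree at real weights. We may therefore use complex variations to compute gradients.

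### 2.2 The flow in the eigenbasis

Write $e_\theta=(e^{i\theta t})_t$, and set
$$K(x)=\sum_tp_te^{-ixt},\qquad F(\theta)=\langle f,e_\theta\rangle,\qquad R(\theta)=\langle f-g,e_\theta\rangle .$$
Suppose $V$ has distinct eigenvalues $\lambda_k=e^{i\theta_k}$, and let $u_k,w_k$ be coordinates in an orthonormal eigenbasis. Define
$$c_k=\bar w_ku_k,\qquad \alpha_k=|u_k|^2+|w_k|^2,\qquad J_k=|u_k|^2-|w_k|^2 .$$
Then $g=\sum_kc_ke_{\theta_k}$, $\ \alpha_k^2=J_k^2+4|c_k|^2$, and $R(\theta)=F(\theta)-\sum_kc_kK(\theta-\theta_k)$. We abbreviate $R_k=R(\theta_k)$, $R_{kl}=R_k-R_l$ and $\eta_{kl}=\eta/|\lambda_k-\lambda_l|^2$.

**Lemma 1.** *While the eigenvalues are distinct, $\|\dot u\|^2+\|\dot w\|^2=\sum_k\alpha_k|R_k|^2$, and*
$$\dot\theta_k=\eta\operatorname{Re}\big(\bar c_kR'(\theta_k)\big),\tag{2}$$
$$\dot c_k=\alpha_kR_k+\sum_{l\ne k}\eta_{kl}\Big[\tfrac14(\alpha_k\alpha_l-J_kJ_l)R_{kl}+c_kc_l\bar R_{kl}\Big],\tag{3}$$
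$$\dot J_k=\sum_{l\ne k}\eta_{kl}\Big[J_l\operatorname{Re}(\bar c_kR_{kl})+J_k\operatorname{Re}(\bar c_lR_{kl})\Big].\tag{4}$$

*Proof.* The first variation is
$$-\tfrac12\delta L=\operatorname{Re}\sum_k\big[\bar R_k\,\delta c_k+\bar c_kR'(\theta_k)\,\delta\theta_k\big].$$
So $\dot u$ and $\dot w$ have coordinates $R_kw_k$ and $\bar R_ku_k$. These contribute $\alpha_kR_k$ to $\dot c_k$ and nothing to $\dot J_k$.

A variation of $V$ consists of changes $\delta\theta_k$ and a rotation of the eigenbasis. The rotation changes the coordinates by $\Omega u$ and $\Omega w$, where $\Omega$ is skew-Hermitian with zero diagonal, and
$$\|\delta V\|^2=\sum_k\delta\theta_k^2+\sum_{k\neq l}|\lambda_k-\lambda_l|^2|\Omega_{kl}|^2.$$
This gives (2). The rotation contributes $\operatorname{Re}\sum_{k\ne l}\bar\Omega_{kl}R_{kl}w_k\bar u_l$ to $-\frac12\delta L$. Along the flow, therefore,
$$\Omega_{kl}=\tfrac12\eta_{kl}\big(R_{kl}w_k\bar u_l+\bar R_{kl}u_k\bar w_l\big).$$
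Substituting into $c_k$ and $J_k$ gives (3) and (4). ∎

We call the weights *balanced* if all $J_k=0$. Since (4) is linear in $J$, balance is preserved, as it is in deep linear networks (Saxe et al., 2014).

### 2.3 LT-RNN with fitted amplitudes

For $\theta\in\mathbb R^m$, let $E_\theta$ be the space of sequences obeying the linear recurrence with characteristic polynomial $\prod_k(z-e^{i\theta_k})$. Define
$$L_m^*(\theta)=\operatorname{dist}(f,E_\theta)^2,\qquad L_0^*=\|f\|^2,\qquad L^*=L_d^*.$$
Always $L\ge L^*(\theta)$, where $\theta$ lists the eigenangles of $V$.

Let $G_{kl}=K(\theta_k-\theta_l)$ and $\mathbf F=(F(\theta_k))_k$. When $G$ is invertible, the best amplitudes are $c^*=G^{-1}\mathbf F$, and
$$L^*=\|f\|^2-\mathbf F^*G^{-1}\mathbf F,\qquad \partial_kL^*=-2\operatorname{Re}\big(\bar c_kR'(\theta_k)\big)\Big|_{c=c^*}.\tag{5}$$
The *reduced flow* is $d\theta/d\sigma=-\frac12\nabla L^*$. This is variable projection (Golub and Pereyra, 1973). A standard two-timescale argument links it to the full flow.

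**Lemma 2.** *Suppose that all $J_k(0)\ne0$, and that $G$ is invertible along the reduced flow $\theta(\sigma)$, $0\le\sigma\le\sigma_1$, started at the eigenangles of $V(0)$. Assume $\sigma_1>0$. As $\eta\to0$, the eigenangles at time $\sigma/\eta$ converge to $\theta(\sigma)$ uniformly on $[0,\sigma_1]$, and $L(\sigma_1/\eta)\to L^*(\theta(\sigma_1))$.*

*Proof.* Stop the full flow at time $\sigma_1/\eta$, or earlier if its angles leave a small fixed neighborhood of the reduced path, or if some $J_k$ changes by $|J_k(0)|/2$. Until then $G$ is uniformly positive definite, so $L\le L(0)$ bounds $c$. Each $\alpha_k$ is then bounded above and away from zero.

Put $|R|^2=\sum_k|R_k|^2$. By (1) and Lemma 1, $\int|R|^2d\tau=O(1)$, and hence $\eta\int|R|\,d\tau=O(\sqrt\eta)$. Since $(R_k)_k=G(c^*-c)$, equations (2), (4) and (5) give
$$\dot\theta=\eta\big(-\tfrac12\nabla L^*+O(|R|)\big),\qquad \dot J=\eta\,O(|R|).$$
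By Gronwall's inequality, the error in the angles is $O(\sqrt\eta)$, and so is the change in $J$. For small $\eta$ there is thus no early stop.

At some moment in the last $\eta^{-1/2}$ units of time, $|R|^2=O(\sqrt\eta)$, and there $L-L^*=O(\sqrt\eta)$. The last claim follows because $L$ is nonincreasing and $L\ge L^*$. ∎

## 3 Tasks

Our targets are the responses of orthogonal networks. These are the real sequences
$$f=\sum_{l=1}^na_le_{\varphi_l},$$
with distinct frequencies $\varphi_l$ and nonzero $a_l$, normalized so that $\sum_l|a_l|^2=1$. Using the metric $D(x)=|\sin(x/2)|$, put
$$a_{\min}=\min_l|a_l|,\qquad \Delta=\min_{l\neq j}D(\varphi_l-\varphi_j),\qquad D_0=\frac{\Delta a_{\min}}{32n},$$
with $\Delta=1$ if $n=1$.

The *adding problem* is $f\equiv1$. Here $x_t$ is the marker times the centered value, up to scale. Thus we take as given the input gate, which the construction of Henaff et al. implements with one ReLU, and study the recurrent part.

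We compare two distributions of the length:

| | weights $p_t$ | kernel $K(x)$ |
|---|---|---|
| fixed length | $1/T$ for $t<T$ | $\dfrac{1-e^{-iTx}}{T(1-e^{-ix})}$ |
| geometric length, $\rho=1-1/T$ | $(1-\rho)\rho^t$ | $\dfrac{1-\rho}{1-\rho e^{-ix}}$ |

For the adding problem with geometric lengths, positions are marked independently. Under both distributions $\|f\|^2=1+O(1/T)$. Since $\rho^t\ge1/e$ for $t<T$, the fixed length loss is at most $e$ times the geometric loss. **A network that solves the geometric task also solves the fixed length task.**

**Theorem 1 (all targets).** *Fix $f$, $\delta\in(0,1)$ and an even $d\ge(\pi/D_0)\log(4n/\delta)$. There are $C$ and $T_0$ such that the following holds for $T\ge T_0$. Draw $V(0)$ from Haar measure on $SO(d)$, and independently draw $u(0),w(0)$ with i.i.d. Gaussian entries. With probability at least $1-\delta$ there is $\eta_0>0$, depending on $T$ and the draw, such that for every $\eta\in(0,\eta_0)$:*

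*(a) At fixed length, each eigenangle stays within $2\pi/T$ of its initial value, and $L(\tau)\ge\|f\|^2-C/T^2$, for all $\tau\geq 0$.*

*(b) With geometric lengths, $L(\tau)\to0$.*

For the adding problem we can let the width grow with $T$ and give explicit learning rates. Suppose $V(0)$ has distinct eigenvalues $\lambda_k$. None of them is $\pm1$, since $d$ is even and the determinant is 1. Set
$$\varepsilon_k=\frac1{T|1-\lambda_k|},\qquad \varepsilon_{kl}=\frac1{T|\lambda_k-\lambda_l|},\qquad \kappa=\sum_l\varepsilon_l+\max_k\sum_{l\ne k}\varepsilon_{kl}.$$
A *fitted start* is a balanced pair $(u,w)$ minimizing $L$ for this $V(0)$.

**Theorem 2 (adding problem).** *Run the full flow from a fitted start.*

*(a) There is an absolute constant $c_0>0$ such that, at fixed length, $\kappa+\eta T^2\kappa^3\le c_0$ implies that each eigenangle stays within $4\pi/T$ of its initial value and $L(\tau)\ge1-24\kappa^2$ for all $\tau$. The same holds from any start with $w=u$ and $\|u\|^2\le1/T$.*

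*(b) With geometric lengths, $L(\tau)\to0$ for every even $d\ge2$, every $T\ge2$ and every $\eta>0$.*

Section 4.2 turns the condition in (a) into bounds on the width.

**Theorem 3 (landscape).**

*(a) With geometric lengths, for every target and every $T\ge2$, all local minima have zero loss once $d\ge3n+3$.*

*(b) At fixed length, all local minima have zero loss once $d\ge T+4$. For an absolute $c>0$ and every even $d\le cT/\log T$, the adding problem has a local minimum with $L\ge0.99$.*

### 3.1 Fixed Length Problem

#### 3.1.1 a trapping mechanism

We start with an overview. As an eigenangle advances by $2\pi/T$, its correlation $F(\theta)$ with the target goes once around a small circle through the origin. The amplitude $c_k$ is pulled toward that circle, and so it points into a fixed half-plane. But the angle can keep advancing only if the phase of $c_k$ turns with it. The angle therefore stops.

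The next lemma makes this precise. It allows arbitrary rates and persistent perturbations, so it can be applied to all modes at once for all time.

**Lemma 3.** *Suppose the $C^1$ functions $s,\gamma$ satisfy*
$$\dot s=a(\tau)\big(\sin(s+\gamma)+q_1(\tau)\big),\qquad \dot\gamma=b(\tau)\big(\sin(s+\gamma)-\sin\gamma+q_2(\tau)\big),$$
*with $a,b>0$ and $|q_1|,|q_2|\le1/20$. Then $|s(\tau)-s(0)|\le 13\pi/4$ throughout.*

*Proof.* The box $X=[\frac\pi2,\frac{3\pi}2]\times[-\frac\pi3,\frac\pi3]$ is forward invariant. Indeed, without the perturbations, the relevant bracket points inward by at least $1/2$ on the faces $s=\frac\pi2,\frac{3\pi}2$. It points inward by at least $(\sqrt3-1)/2$ on the faces $\gamma=\pm\frac\pi3$.

Suppose $s$ travels from $\pi/4$ to $\pi$. Choose $\tau_0<\tau_1$ with $s(\tau_0)=\pi/4$, $s(\tau_1)=\pi$, and $s\in[\pi/4,\pi]$ in between. Then $\dot s\ge0$ at both times.

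At $\tau_0$ this gives $\sin(\pi/4+\gamma)\ge-1/20$, so $\gamma\in[-\pi/3,5\pi/6]$ modulo $2\pi$. This interval is invariant while $s\in[\pi/4,\pi]$, because $\sin(s+\gamma)-\sin\gamma$ is at least $1/2$ at its lower end and at most $-1/2$ at its upper end. At $\tau_1$ we get $\sin\gamma\le1/20$, which now forces $\gamma\in[-\pi/3,\pi/3]$. So the trajectory is in $X$, and $s\le3\pi/2$ from then on.

The equations are $2\pi$-periodic in $s$. Applying the argument at the first point of $\pi/4+2\pi\mathbb Z$ that is at least $s(0)$ gives $s\le s(0)+13\pi/4$. The symmetry $(s,\gamma)\mapsto(-s,-\gamma)$ gives the other bound. ∎

**Proof of Theorem 2(a).** All implied constants are absolute, and $c_0$ is taken small. The numbers $\varepsilon_k,\varepsilon_{kl}$ always refer to the initial angles $\theta^0_k$. Consider the region
$$|\theta_k-\theta_k^0|\le4\pi/T,\qquad |c_k|\le4\varepsilon_k\qquad\text{for all }k.\tag{6}$$
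In it, distances between the points $1,\lambda_1,\dots,\lambda_d$ equal their initial values up to a factor $1+O(\kappa)$. In particular the eigenvalues remain distinct.

The triangle inequality gives $1/\varepsilon_k\le1/\varepsilon_l+1/\varepsilon_{kl}$. Hence
$$\sum_{l\ne k}\varepsilon_l\varepsilon_{kl}\le\varepsilon_k\sum_{l\ne k}(\varepsilon_{kl}+\varepsilon_l)\le\kappa\varepsilon_k.\tag{7}$$

Put $s_k=T\theta_k$ and $\omega_k=1/\big(T(1-e^{-i\theta^0_k})\big)$, and write $c_k=\omega_kr_ke^{i\gamma_k}$ with $r_k\geq 0$. Since $F=K$, we have on (6)
$$F(\theta_k)=\omega_k\big(1-e^{-is_k}+O(\kappa)\big),\qquad F'(\theta_k)=T\omega_k\big(ie^{-is_k}+O(\kappa)\big).$$
Also $|K|+|K'|/T=O(\varepsilon_{kl})$ at $\theta_k-\theta_l$, while $K(0)=1$ and $K'(0)$ is purely imaginary. With (7), this gives
$$R_k=\omega_k\big(1-e^{-is_k}-r_ke^{i\gamma_k}+O(\kappa)\big),\tag{8}$$
$$\operatorname{Re}\big(\bar c_kR'(\theta_k)\big)=T\varepsilon_k^2r_k\big(\sin(s_k+\gamma_k)+O(\kappa)\big).\tag{9}$$

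Both starts are balanced and have $r_k\le3$. For the start $w=u$, this is because $|c_k|\le1/T\le2\varepsilon_k$. For fitted amplitudes at any angles in (6), the equation $Gc=\mathbf F$ and (7) give $\max_kr_k\le2+O(\kappa)(1+\max_kr_k)$.

While (6) holds, balance is preserved and $\alpha_k=2|c_k|$. Equation (3) becomes $\dot c_k=2|c_k|(R_k+Z_k)$, where
$$|Z_k|\le\sum_{l\ne k}\eta_{kl}|c_l||R_{kl}|=O\Big(\eta T^2\sum_{l\ne k}\varepsilon_{kl}^2\varepsilon_l(\varepsilon_k+\varepsilon_l)\Big)=O(\eta T^2\kappa^3\varepsilon_k).$$
If $c_k(0)=0$, then $c_k$ stays zero and $\theta_k$ does not move. Otherwise $c_k$ never vanishes, and (2), (8) and (9) give
$$\begin{aligned}
\dot s_k&=\eta T^2\varepsilon_k^2r_k\big(\sin(s_k+\gamma_k)+O(c_0)\big),\\
\dot\gamma_k&=2\varepsilon_k\big(\sin(s_k+\gamma_k)-\sin\gamma_k+O(c_0)\big),\\
\dot r_k&=2\varepsilon_kr_k\big(\cos\gamma_k-\cos(s_k+\gamma_k)-r_k+O(c_0)\big).
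\end{aligned}$$
The last equation keeps $r_k\le3$, and Lemma 3 keeps $|s_k-s_k(0)|\le13\pi/4$. So the flow never reaches the boundary of (6). Finally,
$$L\ge1-2\sum_k|c_k||F(\theta_k)|\ge1-24\sum_k\varepsilon_k^2\ge1-24\kappa^2.\qquad∎$$

#### 3.1.2 general targets

For any target, $TF(\theta)=A(\theta)-e^{-iT\theta}B(\theta)$, where
$$A(\theta)=\sum_l\frac{a_l}{1-e^{-i(\theta-\varphi_l)}},\qquad B(\theta)=\sum_l\frac{a_le^{iT\varphi_l}}{1-e^{-i(\theta-\varphi_l)}}.$$
The two terms come from the two ends of the sequence, and their interference creates the traps.

**Proposition 4.** *Fix $f$, $d$, $M\ge1$ and $\xi\in(0,\pi/2)$, and let $T$ be large in terms of these. Suppose that all $J_k(0)\ne0$, and that each initial angle $\theta=\theta_k^0$ satisfies:*

1. *It is at least $1/M$ from the other angles and from every $\varphi_l$, and $|A(\theta)|,|B(\theta)|\ge1/M$.*
2. *The argument of $A(\theta)\overline{B(\theta)}e^{iT\theta}$ is at least $\xi$ from $0$ modulo $2\pi$.*

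*Then the conclusion of Theorem 1(a) holds for all small $\eta$, with $C=C(f,d,M)$.*

*Proof.* Put $s_k=T(\theta_k-\theta_k^0)$. On $|s_k|\le2\pi$ we have $G=I+O(1/T)$, and $A$ and $B$ vary by $O(1/T)$. These estimates also hold for first derivatives in $s$. So (5) gives, in the $C^1$ norm,
$$T^2(L^*-\|f\|^2)=C_T+\sum_k2W_k\big(1-\cos(s_k-\beta_k)\big)+O(1/T).\tag{10}$$
Here $C_T$ is a bounded constant, $W_k=|A(\theta_k^0)B(\theta_k^0)|$ is bounded and at least $M^{-2}$, and $|\beta_k|\le\pi-\xi$ by condition 2. The reduced flow is
$$ds_k/d\sigma=-W_k\sin(s_k-\beta_k)+O(1/T).$$

Choose $\zeta\in(0,\pi/2)$, independent of $T$, with $\sum_k2W_k(1-\cos\zeta)<M^{-2}$. For large $T$, the distance $|s_k-\beta_k|$ decreases at a rate bounded below while it lies in $[\zeta/2,\pi-\xi]$. At some time $\sigma_1>0$, all these distances are therefore less than $\zeta$.

On the boundary of the box $Y=\{|s_k-\beta_k|\le\pi/2\text{ for all }k\}$, the sum in (10) is at least $2M^{-2}$. Thus $L^*(\theta(\sigma_1))<\min_{\partial Y}L^*$.

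By Lemma 2, for small $\eta$ the full flow keeps $|s_k|<2\pi$ until time $\sigma_1/\eta$. At that time it is inside $Y$ with $L<\min_{\partial Y}L^*$. Since $L$ is nonincreasing and $L\ge L^*$, it never leaves $Y$. The bound on the loss follows from (10). ∎

### 3.2 Variable Length Problem

#### 3.2.1 a solution mechanism

With geometric lengths, each eigenangle acts as a notch that attenuates nearby target frequencies, and the notches multiply. We will show that the least attenuated frequency attracts every angle in a neighborhood whose size is independent of $T$. We will also show that no frequency can lose its last nearby angle. Together these force the loss to zero.

Put $\nu=(1-\rho)/(2\sqrt\rho)\le1/T$, and define
$$b(x)=\frac{\sqrt\rho\,(1-e^{-ix})}{1-\rho e^{-ix}},\qquad \psi(x)=\frac{b'(x)}{b(x)}=\frac{i(1-\rho)e^{ix}}{(e^{ix}-1)(e^{ix}-\rho)}.$$
With $D=D(x)$ and $y=\sqrt{D^2+\nu^2}$, direct calculation gives
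$$|K|=\frac\nu y,\qquad|b|=\frac Dy,\qquad|\psi|=\frac\nu{2Dy},\qquad\operatorname{Re}\psi=\frac{\nu^2\cot(x/2)}{2y^2}.\tag{11}$$

The next formula is a classical Hardy space computation (see Walsh, 1935).

**Lemma 5.** *For every $\theta\in\mathbb R^m$, with repetitions allowed,*
$$L_m^*(\theta)=\Big\|\sum_lv_le_{\varphi_l}\Big\|^2,\qquad v_l=a_l\prod_{k=1}^mb(\theta_k-\varphi_l).$$

*Proof.* The isometry $g\mapsto\sum_t\sqrt{p_t}\,g_tz^t$ onto $H^2$ sends $e_\theta$ to $\sqrt{1-\rho}\,k_\zeta$, where $k_\zeta(z)=1/(1-\bar\zeta z)$ and $\zeta=\sqrt\rho e^{-i\theta}$. It sends $E_\theta^\perp$ to $\mathcal BH^2$, where
$$\mathcal B(z)=\prod_k\frac{z-\zeta_k}{1-\bar\zeta_kz}.$$
The projection of $k_\omega$ onto $\mathcal BH^2$ is $\overline{\mathcal B(\omega)}\,\mathcal Bk_\omega$, and multiplication by $\mathcal B$ preserves norms. At $\omega=\sqrt\rho e^{-i\varphi_l}$, the number $\overline{\mathcal B(\omega)}$ equals $\prod_kb(\theta_k-\varphi_l)$, up to a unimodular factor independent of $l$. ∎

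Thus $L_m^*$ is smooth and symmetric. Each set $\{\theta_k\equiv\theta_l\}$ is invariant under the reduced flow, so distinct angles never collide in finite time. If $\theta_k$ is not a target frequency, then
$$\partial_kL^*_m=2\operatorname{Re}\sum_{j,j'}\psi(\theta_k-\varphi_j)\,v_j\bar v_{j'}K(\varphi_{j'}-\varphi_j).\tag{12}$$

**Lemma 6.** *Let $H=\max_j|v_j|$ and $x=\theta_k-\varphi_l\in(-\pi,\pi]$. If $v_l\neq0$ and $\sqrt{D(x)^2+\nu^2}\le\Delta|v_l|/(8nH)$, then*
$$\operatorname{sign}(x)\,\partial_kL^*_m\ge\tfrac12\nu^2|v_l|^2.$$

*Proof.* Since $v_l\ne0$, we have $x\neq0$. Let $Q=\nu^2|v_l|^2/(Dy^2)$, with $D$ and $y$ evaluated at $x$. For $j\ne l$ we have $D(\theta_k-\varphi_j)\ge\Delta/2$. We bound the terms of (12) using (11).

- The term $j=j'=l$ equals $\operatorname{sign}(x)\,Q\cos(x/2)$, and $\cos(x/2)\ge0.99$.
- The terms with $j=l\ne j'$ total at most $Q\,nHy/(\Delta|v_l|)\le Q/8$ in absolute value.
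- The terms with $j\ne l$ total at most $8n^2H^2\nu^2/\Delta^3\le Q/64$ in absolute value.

The claim follows because $Dy^2\le1$. ∎

**Proposition 7.** *Let $T\ge\sqrt d/D_0$.*

*(i) For $0\le m\le d$, the function $L_m^*$ has no critical value in $(0,a_{\min}^2/6)$.*

*(ii) Suppose that initially every $\varphi_l$ has an angle with $D(\theta_k-\varphi_l)<D_0$. Then $L^*(\theta(\sigma))\le32n^2/(\nu^4\sigma)$ along the reduced flow.*

*Proof.* We have $\nu\le D_0/\sqrt d$ and $H\le1$. The Gram matrix of the $e_{\varphi_l}$ has off-diagonal row sums at most $n\nu/\Delta\le1/32$, so
$$H^2/2\le L_m^*\le2nH^2.$$
Call $l$ *covered* if some angle has $D(\theta_k-\varphi_l)<D_0$. If $l$ is not covered, then by (11),
$$|v_l|^2\ge a_{\min}^2(1+1/d)^{-d}\ge a_{\min}^2/e.$$
An angle with $D(\theta_k-\varphi_l)\le D_0$ has $y\le\sqrt2D_0$. Lemma 6 therefore applies to it in two cases: when $|v_l|=H>0$, and when $l$ is not covered.

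(i) At a critical point with positive value, an index with $|v_l|=H$ cannot be covered, by the first case. Hence $L_m^*\ge a_{\min}^2/(2e)>a_{\min}^2/6$.

(ii) Suppose some $l$ ceases to be covered, and consider the first such time. By the second case, every angle at distance exactly $D_0$ from $\varphi_l$ is moving strictly toward it. But one of these angles has just arrived from inside, which is a contradiction.

So every index stays covered, and the first case gives $\|\nabla L^*\|\ge\nu^2L^*/(4n)$. Thus $dL^*/d\sigma\le-\nu^4(L^*)^2/(32n^2)$, and we integrate. ∎

#### 3.2.2 limits of the full flow

The full flow need not have bounded weights, since eigenvalues can merge while their amplitudes diverge. We handle this by taking limits of responses. The hypothesis of the next lemma is the weighted gradient condition of Cerami (1978).

**Lemma 8.** *Suppose that $L\to\ell<\infty$ and $(1+\|u\|)\|\nabla L\|\to0$ along a sequence of weights. Then a subsequence of the responses converges to a sequence $g$ whose minimal recurrence has roots $e^{i\theta_1},\dots,e^{i\theta_m}$, with $m\le d$. Moreover, $\theta$ is a critical point of $L_m^*$ and $\ell=L_m^*(\theta)$.*

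*Proof.* Extend each response to $t\in\mathbb Z$ by the formula $w^\top V^tu$. It obeys the recurrence given by the characteristic polynomial of $V$, and its first $d$ values are bounded because $L$ is. The companion matrices and their inverses are uniformly bounded and have unimodular eigenvalues. By Schur triangularization, the responses are uniformly $O((1+|t|)^{d-1})$.

Along a subsequence, the characteristic polynomials converge and the responses converge pointwise to some $g$. Since $p_t$ decays geometrically, all the inner products below converge as well. In particular $\|f-g\|^2=\ell$.

Let $S$ be the shift. For $z\in\mathbb C$, the variation $\delta u=zV^ju$ has norm $|z|\|u\|$ and changes the response by $zS^jg$. In the limit, $f-g$ is therefore orthogonal to all shifts of $g$. These span $E_\theta$, so $g$ is the projection of $f$ onto $E_\theta$, and $\ell=L^*_m(\theta)$.

Now fix a root $e^{i\vartheta}$, and let $g^\vartheta$ be the component of $g$ of the form (polynomial in $t$)$\,\cdot\,e^{i\vartheta t}$. Choose a real trigonometric polynomial $q$ such that $q-1$ vanishes to order $d$ at $\vartheta$, and $q$ vanishes to order $d$ at the other roots. Viewing $q$ as a Laurent polynomial, $q(V)$ is Hermitian and $q(S)g=g^\vartheta$.

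The variation $\delta V=iVq(V)$ is bounded and tangent to the unitary group, and it changes the response by $it\,q(S)g$. In the limit,
$$\operatorname{Re}\langle f-g,\,it\,g^\vartheta\rangle=0.$$
So the function $x\mapsto\|f-g+g^\vartheta-e^{ixt}g^\vartheta\|^2$ has zero derivative at $0$. This function is an upper bound for $L_m^*$ with all copies of $\vartheta$ moved by $x$, and the two agree at $x=0$. Hence the partial derivatives of $L_m^*$ at these copies sum to zero. They are equal by symmetry, so each vanishes. ∎

**Corollary 9.** *Along every trajectory of the full flow, $\lim L$ is a critical value of some $L_m^*$ with $0\le m\le d$.*

*Proof.* By (1), $\int\|\nabla L\|^2d\tau<\infty$, so $(1+\tau)\|\nabla L\|^2\to0$ along some sequence of times tending to infinity. Since $\|u\|^2=O(1+\tau)$, Lemma 8 applies. ∎

**Proof of Theorem 2(b).** For the adding problem, $L_m^*=\prod_k|b(\theta_k)|^2$. By (11), a critical point with positive value has every angle equal to $\pi$. Its value is $(1+\nu^2)^{-m}\ge(1+\nu^2)^{-d}$. A fitted start has loss $\prod_k|b(\theta_k^0)|^2<(1+\nu^2)^{-d}$, because none of its angles is $\pi$. Corollary 9 gives $L\to0$. ∎

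### 3.3 Comparison between the tasks

We now prove Theorem 3. Under either length distribution, a local minimum with positive loss must use nearly all of its units. The two distributions differ in how many units such a point can use.

**Unused units.** Consider a local minimum whose response has $m$ distinct frequencies. We claim that $d-m\ge5$ implies $L=0$.

Let $\mathcal K$ be the span of the vectors $V^ju$. The spectrum of $V$ on $\mathcal K$ is simple. Let $\mathcal K_0\subseteq\mathcal K$ be the real subspace corresponding to those eigenvectors that are orthogonal to $w$. Then $\dim\mathcal K^\perp+\dim\mathcal K_0=d-m$, so one of these two spaces has dimension at least 3. It contains an invariant plane on which $V$ is a rotation, and on which $u$ or $w$ has zero component.

Say it is $u$; the other case is symmetric. Changing the rotation angle $\theta$ of this plane, or the component of $w$ in it, leaves $g$ unchanged. Small changes of this kind therefore give further local minima. Make the component of $w$ nonzero. Stationarity in $u$ then gives $R(\theta)=0$ for an interval of angles. Since $R$ is analytic, $R\equiv0$, and so $L=0$.

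**Geometric lengths.** Consider a critical point with $L>0$. By Lemma 8, applied to a constant sequence, its $m$ distinct frequencies form a critical point of $L^*_m$ with value $L$. Let $\Lambda=\{l:v_l\ne0\}$, which is nonempty. Exactly $n-|\Lambda|$ of the $m$ frequencies are target frequencies. By (12), the others are zeros of
$$\Psi(\theta)=\operatorname{Re}\sum_{l\in\Lambda}\mu_l\psi(\theta-\varphi_l),\qquad\mu_l=v_l\sum_j\bar v_jK(\varphi_j-\varphi_l).$$

Since $\sum_l\mu_l=L>0$, some $\mu_l$ has positive real part. As $\psi(x)=1/x+O(1)$ near $0$, the function $\Psi$ is not identically zero. It is a rational function of $z=e^{i\theta}$, with at most simple poles at the $3|\Lambda|$ points $e^{i\varphi_l}$ and $\rho^{\pm1}e^{i\varphi_l}$, and it vanishes at $0$ and $\infty$. It thus has at most $3|\Lambda|-2$ zeros on the circle.

It follows that $m\le3n-2$. If $d\ge3n+3$, then $d-m\ge5$, so the point is not a local minimum. This proves (a).

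**Fixed length.** At a critical point with $L>0$, the function $R$ is a nonzero polynomial of degree less than $T$ in $e^{-i\theta}$. Stationarity in $u$ makes it vanish at each of the $m$ frequencies. So $m\le T-1$, and $d\ge T+4$ suffices.

For the last claim, round the angles $(2k-1)\pi/d$ to the nearest odd multiples of $\pi/T$, preserving conjugate symmetry. Call the results $\theta_k^0$. They have $\kappa=O(d\log d/T)$, which is small when $c$ is. For fitted amplitudes $R_k=0$, so (5), (8) and (9) give
$$\partial_kL^*=-2T\varepsilon_k^2\big(\sin T\theta_k+O(\kappa)\big).$$
Consider the conjugate symmetric angles with $|\theta_k-\theta_k^0|\le\pi/(2T)$. On every face of this box, $L^*$ strictly decreases inward, so its minimum is interior. Since $L\ge L^*$ and the spectrum depends continuously on $V$, these angles with fitted amplitudes give a local minimum of $L$. Its loss is at least $1-24\kappa^2\ge0.99$. ∎

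## 4 Impact of Initialization

### 4.1 Random orthogonal initialization

We use two published facts. For Haar measure on $SO(d)$, the $d/2$ eigenangles in $(0,\pi)$ form a determinantal process with kernel $\Phi(x)^\top\Phi(y)$, where
$$\Phi(x)=\pi^{-1/2}\big(1,\ \sqrt2\cos x,\ \dots,\ \sqrt2\cos((d/2-1)x)\big)$$
(Meckes, 2019, Chapter 3). The number of its points in an interval is distributed as a sum of independent Bernoulli variables (Hough et al., 2006).

The intensity of the process is
$$\|\Phi(x)\|^2=\frac1\pi\Big(\frac d2+\sum_{1\le j<d/2}\cos2jx\Big)\le\frac d\pi.$$
The partial sums of $\sum_j\sin(2jx)/(2j)$ are bounded by 1 in absolute value. An interval of length $2D_0$ therefore contains at least $(dD_0-2)/\pi$ points in expectation, and it is empty with probability at most $2e^{-dD_0/\pi}$.

**Proof of Theorem 1.** Almost surely the eigenvalues are distinct and all $J_k(0)\ne0$.

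(b) For $\varphi_l\in[0,\pi]$, the set $\{\theta\in[0,\pi]:D(\theta-\varphi_l)<D_0\}$ is an interval of length at least $2D_0$. The other frequencies are handled by conjugation. By the choice of $d$, the hypothesis of Proposition 7(ii) thus holds with probability at least $1-\delta/2$.

In that event, for $T\ge\sqrt d/D_0$, the reduced flow brings $L^*$ below $a_{\min}^2/6$ in finite time and without collisions. By Lemma 2, the full flow brings $L$ below this level for all small $\eta$. Corollary 9 and Proposition 7(i) then give $L\to0$.

(a) It suffices to verify the two conditions of Proposition 4 with probability $1-\delta/2$. The functions $A$ and $B$ belong to the compact family
$$\sum_l\frac{z_la_l}{1-e^{-i(\theta-\varphi_l)}},\qquad|z_l|=1,$$
and each member has finitely many zeros. By compactness and the reverse Fatou lemma, the measure of the set where a member has modulus below $1/M$ tends to zero uniformly as $M\to\infty$. The intensity is bounded, so for some $M$ independent of $T$, condition 1 fails with probability at most $\delta/4$.

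Now divide the circle into arcs of length $2\pi/T$. Consider an arc containing a point that is at least $1/M$ from every $\varphi_l$ and has $|A|,|B|\ge1/M$. On it, the argument in condition 2 has derivative $T+O(1)$. For large $T$ the condition therefore fails on a fraction $O(\xi)$ of the arc. A small fixed $\xi$ makes the additional failure probability at most $\delta/4$. ∎

The success in (b) comes from moving the eigenvalues. If $V$ is frozen at a Haar sample, Lemma 5 shows that the best attainable loss tends to 1 as $T\to\infty$.

### 4.2 How wide a network can be trapped

**Corollary 10.** *For the fixed length adding problem, from either start in Theorem 2(a), $L(\tau)\ge0.99$ for all $\tau$ in each of the following cases. For Haar initialization this holds with probability at least $1-\delta$.*

| initialization | learning rate | width |
|---|---|---|
| Haar on $SO(d)$ | $\eta\le1$ | $d\le c_\delta T^{1/4}/\log T$ |
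| Haar on $SO(d)$ | $\eta\le T^{-2}$ | $d\le c_\delta(T/\log T)^{3/4}$ |
| clock with angles $(2k-1)\pi/d$ | $\eta\le T^{-2}$ | $d\le cT/\log T$ |

*Proof.* If the points $1,\lambda_1,\dots,\lambda_d$ are separated by angles of at least $\omega$, then summing a harmonic series gives $\kappa=O(\log d/(\omega T))$. For the clock, $\omega=\pi/d$.

For Haar measure, the two-point intensity is a Gram determinant, and so is at most
$$\|\Phi(x)\|^2\,\|\Phi(y)-\Phi(x)\|^2=O\big(d^4(x-y)^2\big).$$
Counting also the angles near $0$ and $\pi$, separation fails with probability $O(d^4\omega^3+d\omega)$. We may therefore take $\omega$ to be a small multiple of $d^{-4/3}$, depending on $\delta$. In each row, Theorem 2(a) now applies with $\kappa\le1/50$. ∎

The scale $\eta=T^{-2}$ is natural, because at a solution the curvature in an active angle is of order $T^2$. The last row is optimal up to the logarithm: for $d\ge T$ distinct eigenvalues, a fitted start already has zero loss. The restriction to $SO(d)$ is needed, since an orthogonal matrix of even size and determinant $-1$ already has eigenvalue 1.

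### 4.3 Identity initialization

Random lengths do not rescue the identity. If $V(0)=I$, take a plane $P$ containing $u(0)$ and $w(0)$. The gradient is tangent to the set of weights with $u,w\in P$ and $V=V_P\oplus I$, so the flow stays in that set and $L\ge\min L_2^*$. By Lemma 5 and compactness, this minimum is positive whenever $n\ge3$. So no width suffices for such a target. Zhao et al. (2022) describe a similar confinement in feedforward networks.

## 5 Conclusion

We studied whether an orthogonal LT-RNN can learn its own spectrum. At a single sequence length, a narrow randomly initialized network cannot, which confirms in this model the difficulty suggested by Henaff, Szlam and LeCun. With geometric lengths of the same mean, the same network learns every orthogonal target, at a width independent of the timescale. A failure on a fixed length benchmark can therefore be caused by the benchmark's length distribution alone.

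Our results concern scalar inputs and outputs, exact orthogonality, and gradient flow on the population loss. They do not cover the experiments of Henaff et al. in which the matrix leaves the orthogonal group, nor pooling, nor nonlinear transitions. For general targets we have no quantitative bound on $\eta_0$. It remains open whether Haar initialization is trapped at every width $o(T)$, and which other length distributions remove the traps.

## References

- Arjovsky, M., Shah, A. and Bengio, Y. Unitary evolution recurrent neural networks. *ICML*, 2016.
- Åström, K. J. and Söderström, T. Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. *IEEE Trans. Automatic Control*, 1974.
- Bengio, Y., Simard, P. and Frasconi, P. Learning long-term dependencies with gradient descent is difficult. *IEEE Trans. Neural Networks*, 1994.
- Bordelon, B., Cotler, J., Pehlevan, C. and Zavatone-Veth, J. A. Dynamics of learning to integrate in linear recurrent neural networks. arXiv:2503.18754, 2025.
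- Cerami, G. Un criterio di esistenza per i punti critici su varietà illimitate. *Rend. Ist. Lombardo*, 1978.
- Golub, G. H. and Pereyra, V. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*, 1973.
- Hardt, M., Ma, T. and Recht, B. Gradient descent learns linear dynamical systems. *JMLR*, 2018.
- Hayes, B., Saitis, C. and Fazekas, G. Sinusoidal frequency estimation by gradient descent. *ICASSP*, 2023.
- Henaff, M., Szlam, A. and LeCun, Y. Recurrent orthogonal networks and long-memory tasks. *ICML*, 2016.
- Hochreiter, S. and Schmidhuber, J. Long short-term memory. *Neural Computation*, 1997.
- Hough, J. B., Krishnapur, M., Peres, Y. and Virág, B. Determinantal processes and independence. *Probability Surveys*, 2006.
- Le, Q. V., Jaitly, N. and Hinton, G. E. A simple way to initialize recurrent networks of rectified linear units. arXiv:1504.00941, 2015.
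- Li, Z., Han, J., E, W. and Li, Q. On the curse of memory in recurrent neural networks: approximation and optimization analysis. *ICLR*, 2021.
- Meckes, E. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- Pei, S.-C. and Tseng, C.-C. Real time cascade adaptive notch filter scheme for sinusoidal parameter estimation. *Signal Processing*, 1994.
- Rife, D. and Boorstyn, R. Single tone parameter estimation from discrete-time observations. *IEEE Trans. Information Theory*, 1974.
- Saxe, A., McClelland, J. and Ganguli, S. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.
- Söderström, T. and Stoica, P. Some properties of the output error method. *Automatica*, 1982.
- Stoica, P., Moses, R., Friedlander, B. and Söderström, T. Maximum likelihood estimation of the parameters of multiple sinusoids from noisy measurements. *IEEE Trans. ASSP*, 1989.
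- Vastola, J. J. and Rajan, K. A theory of noisy linear recurrent neural network learning dynamics. arXiv:2610.35785, 2026.
- Walsh, J. L. *Interpolation and Approximation by Rational Functions in the Complex Domain*. AMS, 1935.
- Wisdom, S., Powers, T., Hershey, J., Le Roux, J. and Atlas, L. Full-capacity unitary recurrent neural networks. *NIPS*, 2016.
- Yu, A., Lyu, D., Lim, S. H., Mahoney, M. W. and Erichson, N. B. Tuning frequency bias of state space models. arXiv:2410.02035, 2024.
- Zhao, J., Schäfer, F. and Anandkumar, A. ZerO initialization: initializing neural networks with only zeros and ones. *TMLR*, 2022.
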